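# UNIFORM CONVERGENCE OF SUBDIFFERENTIALS IN CONVEX STOCHASTIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Römisch and Schultz measured perturbations of a stochastic program by a uniform distance between subgradients. They showed that for linear complete recourse the sampling error in this distance tends to zero. For general convex integrands it need not, and we identify the obstruction. For every finite, integrable convex integrand on $\mathbb R^m$, the limiting sampling error on a bounded open convex set is at most the largest diameter of an exposed face of a subdifferential of the expectation, taken over the closure of the set. Conversely, each face over the set itself produces an error of essentially its diameter, for an integrand whose expectation is arbitrarily close to the given one. Thus the uniform law of large numbers for subdifferentials holds stably if and only if all subdifferentials of the expectation are strictly convex. For uniformly Lipschitz integrands, a Hölder form of this condition gives the rate $n^{-1/2}$.

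For random right-hand sides we characterize the distributions under which the law holds for all Lipschitz, piecewise $C^2$ convex recourse functions. If the distribution is a countable mixture of densities on $C^2$ submanifolds, the law holds for all Lipschitz convex recourse functions exactly when every hyperplane projection of its nonatomic part has a density.

**Key words.** stochastic programs with recourse, subgradient distance, uniform law of large numbers, empirical measures, monotone operators

**AMS subject classifications.** 90C15, 90C31, 49J52, 60F15

## 1. Introduction

We consider convex stochastic programs

$$\min\{g(x)+f(x): x\in C\},\qquad f(x)=\mathbf E\,F(x,\xi),\tag{1.1}$$

and their approximations in which $f$ is replaced by the mean $f_n=\frac1n\sum_{i=1}^nF(\cdot,\xi_i)$ over an independent sample. The main example is the expected recourse function of a two-stage program with random right-hand side,

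$$Q_\mu(\zeta)=\int_{\mathbb R^s}Q(z-\zeta)\,\mu(dz).\tag{1.2}$$

Here $\zeta=Ax$, and $Q$ is the convex value function of the second stage. The approximation error on a set $U$ is measured by the *subgradient distance*

$$d(f,\hat f;U)=\sup_{x\in U}d_H\big(\partial f(x),\partial\hat f(x)\big),\tag{1.3}$$

where $d_H$ is the Hausdorff distance. It equals the largest error in the optimality residual $\operatorname{dist}(-c,\partial f(x))$ over all $x\in U$ and all cost vectors $c$.

Building on Shapiro [12], Römisch and Schultz [10] used such a distance to prove Lipschitz continuity of solution sets for linear complete recourse, with quadratic $g$, polyhedral $C$ and locally strongly convex $Q_\mu$. They bounded it by a sum of $\ell$ Kolmogorov–Smirnov distances, one for each relevant basis of the recourse matrix. This gave limit theorems for empirical measures with constants proportional to $\ell$. Two questions are left by that argument. When does $d(f,f_n;U)$ tend to zero if there are no bases to count? For which $\mu$ is the convergence uniform in the recourse matrix?

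If $f$ is differentiable, convergence follows from classical convex analysis [8, §§24–25]. For nonsmooth $f$, Shapiro and Xu [13] proved a uniform law for enlarged subdifferentials and asked whether the enlargement is needed. Tian and Royset [14] showed that, for convex integrands, it can be dropped in one variable but not in two. Positive results under structural assumptions on the integrand are due to Ruan [11] and to Tian and Royset [15]. Rates for the weaker graphical distance are given in [3].

The next example shows that nonsmoothness alone does not decide the matter.

*Example 1.1.* Let $\mu$ be uniform on the unit sphere in $\mathbb R^3$. Then $Q_\mu$ can be nonsmooth: for $Q(t)=\max\{|t|,1\}$, the set $\partial Q_\mu(0)$ is a ball of positive radius. Nevertheless, on each bounded set the expected sampling error is at most $Cn^{-1/2}$, with one constant for all convex 1-Lipschitz $Q$ (Proposition 4.4). If $\mu$ is instead uniform on the cylinder $S^1\times[0,1]$, there is such a $Q$ whose sampling error does not tend to zero (Corollary 4.3).

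What matters is the shape of the subdifferentials. For a compact convex set $D$ and $u\ne0$, let $D^u$ be the *face* of $D$ on which $\langle\cdot,u\rangle$ is maximal. We call $D$ *strictly convex* if all its faces are points. Singletons and balls are strictly convex, while a nondegenerate segment is so only in dimension one. Put

$$\Delta(f;U)=\sup\{\operatorname{diam}\partial f(x)^u:\ x\in U,\ |u|=1\}.$$

Our main result (Theorem 3.1) states that, for every finite integrable convex integrand and every bounded open convex $U$,

$$\limsup_{n\to\infty}d(f,f_n;U)\le\Delta(f;\operatorname{cl}U)\quad\text{almost surely.}\tag{1.4}$$

Conversely, for every $f$, an error arbitrarily close to $\Delta(f;U)$ occurs for some integrand whose expectation is arbitrarily close to $f$ in the distance (1.3) (Theorem 3.2). These two statements contain the differentiable case, the positive result in one variable, and the existence of counterexamples in two. Theorem 3.7 adds rates for Lipschitz integrands under a Hölder condition.

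In §4 we turn to (1.2), where the criterion becomes a geometric condition on $\mu$. It is necessary and sufficient for arbitrary $\mu$ if $Q$ ranges over piecewise smooth functions (Theorem 4.2). For mixtures of densities on smooth submanifolds, it also characterizes convergence for all Lipschitz convex $Q$, and uniform convergence over all polyhedral 1-Lipschitz $Q$ (Corollary 4.3).

In contrast to [10], [11], [15], estimate (1.4) uses no structure of the integrand beyond convexity. Its proof is a multivariate form of the quantile argument for the Glivenko–Cantelli theorem. The quantiles are replaced by finitely many points in Minty's parametrization [7] of the graph of $\partial f$. This parametrization is a standard tool; see [1], and see [2], [3] for regularized points in the analysis of sampling. The new step is to show that, when faces are small, these finitely many points control subgradients everywhere without moving the argument.

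## 2. Stability

This section is deterministic. Throughout the paper, $f$ is a finite convex function on $\mathbb R^m$, norms are Euclidean, and $U$ is nonempty, bounded, open and convex.

The first lemma is essentially known (cf. [10, Lemma 2.1], [15, Proposition 5.2]). It shows that on open sets (1.3) agrees with the distance of [10], which is defined through Clarke subgradients of $\hat f-f$. It also holds for $U=\mathbb R^m$.

**LEMMA 2.1.** *For finite convex $\hat f$, the number $d(f,\hat f;U)$ is the Lipschitz constant of $\hat f-f$ on $U$. The supremum in* (1.3) *may be restricted to any dense subset of $U$.*

*Proof.* We have $d_H(\partial f(x),\partial\hat f(x))=\max_{|v|=1}|f'(x;v)-\hat f'(x;v)|$, which is at most the Lipschitz constant. That constant is the essential supremum of $|\nabla f-\nabla\hat f|$. At a common point of differentiability both subdifferentials are continuous. Hence $|\nabla f-\nabla\hat f|$ there is a limit of Hausdorff distances along any dense set. □

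For $\eta>0$ define the *angular modulus*

$$\omega_f(\eta)=\sup\left\{|p-q|:\ \begin{array}{l}y\in U,\ \ 0<|x-y|\le\eta,\ \ p\in\partial f(x),\ \ q\in\partial f(y),\\ \langle p-q,x-y\rangle\le\eta|x-y|\end{array}\right\}.\tag{2.1}$$

It measures how much a subgradient can change along a short segment while its component along that segment hardly changes. A scale-invariant condition of a similar kind defines the $\delta$-monotone maps studied by Kovalev [5]. The function $\omega_f$ is finite and nondecreasing.

**LEMMA 2.2.** $\omega_f(0+)\le\Delta(f;\operatorname{cl}U)$.

*Proof.* Let $x_k,y_k,p_k,q_k$ be admissible in (2.1) for $\eta_k\downarrow0$. Along a subsequence, $x_k$ and $y_k$ tend to some $x_0\in\operatorname{cl}U$, and $p_k\to p$, $q_k\to q$ with $p,q\in D:=\partial f(x_0)$.

By symmetry we may assume $t_k:=|x_k-x_0|\ge|y_k-x_0|$. Then $t_k>0$. Passing to a further subsequence, $(x_k-x_0)/t_k\to a$ and $(y_k-x_0)/t_k\to b$, where $|a|=1$.

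Monotonicity gives $\langle p_k-p',x_k-x_0\rangle\ge0$ for all $p'\in D$. Hence $p$ maximizes $\langle\cdot,a\rangle$ on $D$. Likewise $q$ maximizes $\langle\cdot,b\rangle$. Since $0\le\langle p_k-q_k,x_k-y_k\rangle\le2\eta_kt_k$, we obtain

$$0\le\langle p-q,a\rangle=\langle p-q,b\rangle\le0.$$

So $p$ and $q$ both belong to the face $D^a$. □

We now choose the test points. Fix $0<\theta<\eta$ and put $\rho=\omega_f(\eta)+2\eta$. Let $\mathcal W$ be a finite $\theta$-net for the bounded set

$$\{y+q+\rho v:\ y\in U,\ q\in\partial f(y),\ |v|=1\}.$$

For $w\in\mathcal W$ let

$$x_w=\operatorname{prox}_f(w):=\operatorname*{argmin}_x\{f(x)+\tfrac12|x-w|^2\},\qquad p_w=w-x_w\in\partial f(x_w).$$

**LEMMA 2.3.** *Let $y\in U$ be different from all $x_w$, let $q\in\partial f(y)$, and write $u_w=(x_w-y)/|x_w-y|$. For each unit vector $v$ there is $w\in\mathcal W$ with*

$$\rho\langle v,u_w\rangle\ge\eta-\theta,\qquad\langle p_w-q,u_w\rangle\le\rho\langle v,u_w\rangle+\theta.\tag{2.2}$$

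*Proof.* Choose $w$ within $\theta$ of $y+q+\rho v$, and consider

$$a:=\langle w-y-q,u_w\rangle=|x_w-y|+\langle p_w-q,u_w\rangle.$$

Both terms on the right are nonnegative. If $a\le\eta$, then $(x_w,y,p_w,q)$ is admissible in (2.1). This gives $|w-y-q|\le\eta+\omega_f(\eta)<\rho-\theta$, contrary to the choice of $w$. Hence $a>\eta$. Both inequalities now follow from $|a-\rho\langle v,u_w\rangle|\le\theta$. □

**THEOREM 2.4.** *For every finite convex function $\hat f$ on $\mathbb R^m$,*

$$d(f,\hat f;U)\le\frac{\eta+e}{\eta-\theta}\,\big(\omega_f(\eta)+2\eta\big),\qquad\text{where } e=\max_{w\in\mathcal W}\operatorname{dist}\big(p_w,\partial\hat f(x_w)\big).$$

*Proof.* Let $y\in U$ differ from all $x_w$. Take $q\in\partial f(y)$ and $\hat q\in\partial\hat f(y)$, and write $\hat q-q=\tau v$ with $\tau\ge0$ and $|v|=1$. Choose $w$ by Lemma 2.3, and choose $\hat p\in\partial\hat f(x_w)$ within $e$ of $p_w$. By monotonicity of $\partial\hat f$,

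$$\tau\langle v,u_w\rangle=\langle\hat q-q,u_w\rangle\le\langle\hat p-q,u_w\rangle\le\rho\langle v,u_w\rangle+\theta+e.$$

The first inequality in (2.2) yields

$$\tau\le\rho+\rho\,\frac{\theta+e}{\eta-\theta}=\rho\,\frac{\eta+e}{\eta-\theta}.$$

By Lemma 2.1, the finitely many excluded points do not affect $d$. □

The next lemma shows that every nontrivial face allows infinitely many disjoint perturbations that preserve convexity.

**LEMMA 2.5.** *Let $x_0\in U$, let $p,q$ lie in one face of $\partial f(x_0)$, and let $\gamma_k\in(0,1]$ tend to zero. There are pairwise disjoint closed balls $B_k\subset U$, convex $\gamma_k$-Lipschitz functions $c_k$, and Lipschitz functions $b_k$ vanishing outside $B_k$, such that $f+c_k+b_k$ is convex. The Lipschitz constants $\lambda_k$ of $b_k$ are bounded and satisfy $\liminf\lambda_k\ge|p-q|$.*

*Proof.* Let $p,q\in\partial f(x_0)^u$ with $|u|=1$. As $t\downarrow0$, the functions $v\mapsto(f(x_0+tv)-f(x_0))/t$ converge locally uniformly to $f'(x_0;\cdot)$. Their proximal maps therefore converge pointwise. The limit function has subdifferential $\partial f(x_0)^u$ at every positive multiple of $u$. Evaluating the proximal maps at $4u+p$ and $5u+q$ gives

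$$x=x_0+t(4u+o(1)),\qquad y=x_0+t(5u+o(1)),$$

with subgradients $p'=p+o(1)\in\partial f(x)$ and $q'=q+o(1)\in\partial f(y)$. Since $\langle p-q,u\rangle=0$,

$$0\le f(y)-f(x)-\langle p',y-x\rangle\le\langle q'-p',y-x\rangle=o(t).\tag{2.3}$$

For given $k$, take $t=t_k$ small and define

$$c_k=\gamma_k|\cdot-x|,\qquad l_k=f(x)+\langle p',\cdot-x\rangle+2\gamma_kt,\qquad b_k=\max\{l_k-f-c_k,0\}.$$

Then $f+c_k+b_k=\max\{f+c_k,l_k\}$ is convex. By the subgradient inequality, $b_k$ vanishes outside the ball $B_k$ with center $x$ and radius $2t$. For small $t$ this ball lies in $U\cap\{t<|\cdot-x_0|<7t\}$. The balls are therefore disjoint if $t_{k+1}<t_k/7$.

If $L$ is the Lipschitz constant of $f$ on $U$, then $\lambda_k\le2L+1$. By (2.3), $b_k(y)>0$ for small $t$. So $-b_k=f+c_k-l_k$ near $y$, and $\lambda_k\ge|q'-p'|-\gamma_k$. □

We say that $\partial\hat f_k$ converges *pointwise* to $\partial f$ if $d_H(\partial\hat f_k(x),\partial f(x))\to0$ for every $x\in\mathbb R^m$.

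**COROLLARY 2.6.** *If $\hat f_k$ are finite convex functions and $\partial\hat f_k\to\partial f$ pointwise, then*

$$\limsup_k d(f,\hat f_k;U)\le\omega_f(0+)\le\Delta(f;\operatorname{cl}U).$$

*For every $c<\Delta(f;U)$, some such sequence satisfies $\liminf d(f,\hat f_k;U)\ge c$. Consequently, pointwise convergence to $\partial f$ always implies uniform convergence on bounded sets if and only if all subdifferentials of $f$ are strictly convex.*

*Proof.* In Theorem 2.4 we have $e\to0$. Let $\theta\downarrow0$, then $\eta\downarrow0$, and apply Lemma 2.2.

For the converse take $\hat f_k=f+c_k+b_k$ from Lemma 2.5. Each point lies in at most one $B_k$, so the subdifferentials converge pointwise. On the other hand, $d(f,\hat f_k;U)\ge\lambda_k-\gamma_k$. □

## 3. Asymptotic analysis

Let $\xi,\xi_1,\xi_2,\dots$ be independent and identically distributed. We use the following assumptions.

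(A1) $F(\cdot,\xi)$ is finite and convex on $\mathbb R^m$ for every $\xi$.

(A2) $F(x,\cdot)$ is measurable and integrable for every $x$.

(A3) $F(\cdot,\xi)$ is 1-Lipschitz for every $\xi$.

Assumption (A3) is needed only for the quantitative statements. Under (A1) and (A2), the interchange rule [9] says that $f'(x;v)=\mathbf E\,F'(x,\xi;v)$, and that each $p\in\partial f(x)$ is the mean of an integrable selection of $\partial F(x,\cdot)$. We write $G_w$ for such a selection at $x_w$ with mean $p_w$.

Put $d_n=d(f,f_n;U)$, which is measurable by Lemma 2.1. We shall use the bounded differences inequality [6]: if a function $X$ of $\xi_1,\dots,\xi_n$ changes by at most $2/n$ when one argument changes, then

$$\mathbf E\exp\big(\lambda(X-\mathbf EX)\big)\le\exp\big(\lambda^2/(2n)\big)\qquad(\lambda\in\mathbb R).\tag{3.1}$$

Under (A3) this applies to $d_n$. In particular, $d_n-\mathbf Ed_n\to0$ almost surely.

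**THEOREM 3.1.** *Under* (A1) *and* (A2), *almost surely*

$$\limsup_{n\to\infty}d_n\le\omega_f(0+)\le\Delta(f;\operatorname{cl}U).$$

*In particular, $d_n\to0$ almost surely if $\partial f(x)$ is strictly convex for every $x\in\operatorname{cl}U$. If also* (A3) *holds and $U$ lies in the ball of radius $R$ about the origin, then for $0<\eta\le1$,*

$$\mathbf Ed_n\le2\big(\omega_f(\eta)+2\eta\big)\left(1+\frac{1+\sqrt{2m\log(1+4(R+5)/\eta)}}{\eta\sqrt n}\right).\tag{3.2}$$

*Proof.* The average $\frac1n\sum_iG_w(\xi_i)$ belongs to $\partial f_n(x_w)$. So Theorem 2.4 applies with

$$e\le\max_wX_w,\qquad X_w=\Big|\frac1n\sum_iG_w(\xi_i)-p_w\Big|.$$

By the strong law of large numbers, $e\to0$ almost surely. Let $\theta\downarrow0$ and then $\eta\downarrow0$ along sequences, and use Lemma 2.2.

For (3.2) take $\theta=\eta/2$. Under (A3) we have $\rho\le4$, so we can choose $|\mathcal W|\le(1+4(R+5)/\eta)^m$. Each $X_w$ has mean at most $n^{-1/2}$ and satisfies (3.1). Hence $\mathbf E\max_wX_w\le(1+\sqrt{2\log|\mathcal W|})/\sqrt n$. □

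For the converse we switch the perturbations of Lemma 2.5 on and off independently. The use of infinitely many independent switches follows the counterexamples of [14].

**THEOREM 3.2.** *Let $f^0$ be any finite convex function on $\mathbb R^m$ and let $\varepsilon>0$. There is an integrand satisfying* (A1) *and* (A2) *whose expectation $f$ obeys $d(f^0,f;\mathbb R^m)\le\varepsilon$, and for which almost surely*

$$d_n\ge\Delta(f^0;U)-\varepsilon\qquad\text{for every }n.$$

*Proof.* Apply Lemma 2.5 to $f^0$, with $|p-q|\ge\Delta(f^0;U)-\varepsilon/2$ and $\sum\gamma_k\le\varepsilon/2$. Normalize $c_k(0)=0$. Let $\xi=(\xi^k)_{k\ge1}$ have independent coordinates in $\{0,1\}$ with mean $\pi\in(0,1)$. Define

$$F(\cdot,\xi)=f^0+\sum_kc_k+\sum_k\xi^kb_k.$$

If only finitely many $\xi^k$ are nonzero, this function is locally convex because the closed balls $B_k$ are disjoint. It is therefore convex, and the general case follows by a pointwise limit. At each $x$ at most one $b_k$ is nonzero, so (A2) holds.

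By disjointness, a function $\sum a_kb_k$ has Lipschitz constant $\sup_k|a_k|\lambda_k$, both on $U$ and on $\mathbb R^m$. Hence

$$d(f^0,f;\mathbb R^m)\le\frac\varepsilon2+\pi\sup_k\lambda_k,\qquad d_n=\sup_k\Big|\frac1n\sum_{i=1}^n\xi_i^k-\pi\Big|\lambda_k.$$

Almost surely, for every $n$ there are infinitely many $k$ with $\xi_1^k=\dots=\xi_n^k=1$. Thus $d_n\ge(1-\pi)|p-q|$. It remains to take $\pi$ small. □

By Kolmogorov's zero–one law, $\limsup d_n$ is almost surely a constant $\delta(F;U)$. Define the worst limiting error near $f^0$ by

$$\mathcal E(f^0;U)=\lim_{\varepsilon\downarrow0}\ \sup\{\delta(F;U):\ F\text{ satisfies (A1), (A2)},\ d(f^0,\mathbf EF;\mathbb R^m)\le\varepsilon\}.$$

We say that the uniform law holds *stably* at $f^0$ if $\mathcal E(f^0;U)=0$ for every $U$.

**COROLLARY 3.3.** *For every finite convex $f^0$,*

$$\Delta(f^0;U)\le\mathcal E(f^0;U)\le\Delta(f^0;\operatorname{cl}U).$$

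*The uniform law holds stably at $f^0$ if and only if all subdifferentials of $f^0$ are strictly convex.*

*Proof.* The lower bound is Theorem 3.2. If $d(f^0,f;\mathbb R^m)\le\varepsilon$, then (2.1) gives $\omega_f(\varepsilon)\le\omega_{f^0}(3\varepsilon)+2\varepsilon$. The upper bound follows from Theorem 3.1 and Lemma 2.2. □

*Example 3.4.* The perturbation of $f^0$ in Theorem 3.2 cannot be omitted. If the expectation is exactly $|x_1|$, then $F(\cdot,\xi)$ is almost surely affine on each of the half-spaces $\pm x_1\ge0$. It is then a random multiple of $|x_1|$ plus a random affine function, and $d_n\to0$. So a flat face permits failure arbitrarily nearby, but does not force it for a given integrand.

*Remark 3.5.* The face $\partial f(x)^u$ is a point whenever $\partial F(x,\xi)^u$ is almost surely a point. Indeed, let a selection $G$ have its mean in $\partial f(x)^u$. Then $\langle G(\xi),u\rangle\le F'(x,\xi;u)$, and both sides have the same mean. Hence $G(\xi)\in\partial F(x,\xi)^u$ almost surely. The exceptional set may depend on $x$ and $u$.

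*Example 3.6.* Let $F(x,\xi)=Q(z-Tx)$, with $Q$ convex and Lipschitz and $\xi=(z,T)$ integrable. Suppose that the matrix $T$ has a conditional density given $z$. The law of $z$ is otherwise arbitrary.

For $x\ne0$ the integrand is almost surely differentiable. At $x=0$ its face in direction $u$ is $-T^{\mathsf T}(\partial Q(z))^{-Tu}$. This is almost surely a point, because support functions are differentiable almost everywhere. Thus $d_n\to0$ almost surely, although $f$ may have a kink at the origin.

We next obtain counterparts of the three limit theorems in [10, §3].

**THEOREM 3.7.** *Assume* (A1)–(A3). *Let $U$ lie in the ball of radius $R$ about the origin, and suppose that $\omega_f(\eta)\le K\eta^\alpha$ for $0<\eta\le1$, where $K\ge1$ and $0<\alpha\le1$. There is $C=C(m,R,K,\alpha)$ such that, for all $n$ and $t\ge0$,*

$$\mathbf Ed_n\le Cn^{-1/2},\qquad\mathbf P(\sqrt n\,d_n\ge C+t)\le e^{-t^2/2}.$$

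*Moreover, $\sqrt n\,d_n$ converges in distribution to the supremum norm of a centered Gaussian process, and*

$$\limsup_{n\to\infty}\Big(\frac n{2\log\log n}\Big)^{1/2}d_n\le1\quad\text{almost surely.}$$

*Proof.* Construct test points for every $\eta=2^{-k}$, with $\theta=\eta/2$. Choose a countable dense set $Y\subset U$ of differentiability points of $f$ that contains no test point. By the interchange rule, $F(\cdot,\xi)$ is almost surely differentiable at all points of $Y$. By Lemma 2.1, $d_n$ is the largest deviation of a sample mean from its expectation over the class

$$\mathcal G=\{\langle\nabla F(y,\cdot),v\rangle:\ y\in Y,\ v\in V\},$$

where $V$ is a countable dense set of unit vectors. We construct brackets for $\mathcal G$.

Fix $\eta$ and $y\in Y$. Put $q=\nabla f(y)$ and $a_w=\max\{\eta,\langle p_w-q,u_w\rangle\}$. By (2.2), each unit vector $v$ admits a $w$ with $a_w\le2\rho\langle v,u_w\rangle$. So the convex hull of the vectors $2\rho u_w/a_w$ contains the unit ball. By Carathéodory's theorem, every unit vector has the form

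$$v=\sum_{i=0}^mv_i,\qquad v_i=2\rho\,t_i\,u_{w_i}/a_{w_i},\qquad t_i\ge0,\quad\sum_it_i=1.$$

Here $|v_i|\le8/\eta$. Since $v_i$ is a nonnegative multiple of $x_{w_i}-y$, monotonicity gives

$$\langle\nabla F(y,\xi),v\rangle\le\sum_i\langle G_{w_i}(\xi),v_i\rangle.\tag{3.3}$$

The expected gap in (3.3) is $\sum_i\langle p_{w_i}-q,v_i\rangle\le2\rho$.

Round each $v_i$ to a fixed net of mesh $\eta/(m+1)$, add $\eta$ to the right side of (3.3), and truncate it above at $1$. This gives an upper function with expected gap at most $2\rho+2\eta$. It belongs to a list of at most $(c/\eta)^{3m(m+1)}$ functions that does not depend on $y$ or $v$, where $c=c(m,R)$. The same construction for $-v$ gives a lower function.

The resulting brackets take values in $[-1,1]$ and have $L^1$ width at most $4\rho+4\eta\le16K\eta^\alpha$. Their squared $L^2$ width is thus at most $32K\eta^\alpha$. Consequently the $L^2$ bracketing numbers satisfy

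$$\log N_{[\,]}(\varepsilon)\le C'(m,R,K,\alpha)\log(2/\varepsilon)\qquad(0<\varepsilon\le1).$$

For a class bounded by $1$, finiteness of $J=\int_0^1(1+\log N_{[\,]}(\varepsilon))^{1/2}d\varepsilon$ implies the Donsker property. It also bounds the expected supremum of the empirical process by a universal multiple of $J$ [16, Theorems 2.5.6 and 2.14.2]. This proves the bound on $\mathbf Ed_n$ and the convergence in distribution.

Finally, $nd_n$ is a submartingale, being a supremum of absolute values of martingales. Doob's inequality and (3.1) give

$$\mathbf P\Big(\max_{k\le n}kd_k\ge(C+t)\sqrt n\Big)\le e^{-t^2/2}.$$

This contains the tail bound. For the last assertion, take $n=\lceil a^j\rceil$ and $t=(2a\log\log n)^{1/2}$ with $a>1$. Apply the Borel–Cantelli lemma and let $a\downarrow1$. □

## 4. Applications to recourse models

Let $\mu$ be a probability measure on $\mathbb R^s$ with finite first moment, $\mu_c$ its nonatomic part, and $\mu_n$ its empirical measure. Let $\mathcal Q$ be the class of convex 1-Lipschitz functions on $\mathbb R^s$. For $Q\in\mathcal Q$ and a fixed $U\subset\mathbb R^s$ put

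$$d_n(Q)=d(Q_\mu,Q_{\mu_n};U).$$

By (3.1), $d_n(Q)\to0$ almost surely if and only if $\mathbf Ed_n(Q)\to0$. In that case we call $Q$ *consistent*.

Atoms cause no difficulty. Split the integrand according to whether $z$ is an atom of $\mu$. The atomic part contributes at most $\sum_a|\mu_n(\{a\})-\mu(\{a\})|$ to $d_n(Q)$, where the sum runs over the atoms, and the mean of this sum tends to zero. The other part satisfies (A1)–(A3) and has expectation $Q_{\mu_c}$.

For a unit vector $u$, define the *silhouette*

$$S(Q,u)=\{z:\ \text{there are }p\ne q\text{ in }\partial Q(z)\text{ with }\langle p-q,u\rangle=0\}.$$

Let $\pi_u$ be the orthogonal projection onto $u^\perp$. For $s=1$ all silhouettes are empty, and conditions on these projections are regarded as satisfied.

**THEOREM 4.1.** *If $\mu_c(S(Q,u))=0$ for all $Q\in\mathcal Q$ and all $u$, then*

$$\sup_{Q\in\mathcal Q}\mathbf Ed_n(Q)\to0.$$

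*The hypothesis holds if the image of $\mu_c$ under every $\pi_u$ is absolutely continuous on $u^\perp$.*

*Proof.* By (3.2) it suffices to show that the angular modulus of $Q_{\mu_c}$ tends to zero uniformly in $Q$. Consider an admissible pair of subgradients in (2.1). Translate $Q$ and apply the interchange rule. Up to sign, the difference of the pair becomes $\int(p-q)\,d\mu_c$, where

$$q(z)\in\partial Q(z),\qquad p(z)\in\partial Q(z+ru),\qquad0<r\le\eta,\qquad\int\langle p-q,u\rangle\,d\mu_c\le\eta.\tag{4.1}$$

Here $|u|=1$, and the last integrand is nonnegative.

Take any sequence of such data with $\eta_k\to0$, and normalize $Q_k(0)=0$. Along a subsequence, $Q_k\to Q\in\mathcal Q$ locally uniformly, $u_k\to u$, and $\langle p_k-q_k,u_k\rangle\to0$ almost everywhere. For $\mu_c$-almost every $z$, each cluster point of $(p_k(z),q_k(z))$ then consists of two elements of $\partial Q(z)$ with equal $u$-components. They coincide unless $z\in S(Q,u)$. By dominated convergence, $\int|p_k-q_k|\,d\mu_c\to0$. This proves the first assertion.

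For the second, we show that $\pi_uS(Q,u)$ is a null set in $u^\perp$. Put $P=\operatorname{prox}_Q$. Let $Z$ be the set where $P$ is not differentiable or $\pi_uDP$ has rank less than $s-1$. By Rademacher's theorem and the coarea formula [4], almost every fiber of the Lipschitz map $\pi_uP$ meets $Z$ in a set of length zero.

Let $z\in S(Q,u)$, with $p,q$ as in the definition. Then $P$ equals $z$ on the open segment $I$ between $z+p$ and $z+q$. Suppose $P$ is differentiable at $w\in I$. For $w'\in I$ and any $v$, monotonicity of $P$ gives

$$\langle P(w+tv)-P(w),\,w+tv-w'\rangle\ge0.$$

Divide by $t\downarrow0$, and take $w'$ on either side of $w$. It follows that the range of $DP(w)$ is orthogonal to the nonzero vector $p-q\in u^\perp$. Hence $I\subset Z$. So the fiber over $\pi_uz$ is one of the exceptional ones. □

Call $Q\in\mathcal Q$ *piecewise smooth* if it is the maximum of finitely many convex $C^2$ functions. A *smooth silhouette* is a set

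$$\{z:\ h(z)=0,\ \partial_uh(z)=0,\ \nabla h(z)\ne0\},$$

where $h$ is $C^2$ on an open set and $|u|=1$. It is the part of a $C^2$ hypersurface where a fixed direction is tangent.

**THEOREM 4.2.** *All piecewise smooth $Q\in\mathcal Q$ are consistent if and only if $\mu_c$ vanishes on every smooth silhouette. If it does not, some maximum $Q\in\mathcal Q$ of two convex $C^2$ functions satisfies $\liminf d_n(Q)>0$ almost surely.*

*Proof.* Let $Q=\max_iQ_i$. If $\partial Q(z)^u$ is not a point, two functions active at $z$ have distinct gradients with equal $u$-components. Then $z$ lies in the smooth silhouette of their difference. Translates of smooth silhouettes are smooth silhouettes, so sufficiency follows from Remark 3.5 and Theorem 3.1.

Now suppose that a smooth silhouette $\Sigma$, defined by $h$ and $u$, has positive $\mu_c$-measure. Since $Q$ may be translated, we assume $0\in U$.

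*Step 1: reduction to second-order contact.* Suppose that $\partial_u^2h\ne0$ on a part of $\Sigma$ of positive $\mu_c$-measure. Choose a point of this part such that $\Sigma$ has positive $\mu_c$-measure in each of its neighborhoods. Near this point, the implicit function theorem gives a $C^1$ map $N$ sending $z$ to the unique nearby zero of $\partial_uh$ on the line $z+\mathbb Ru$.

The function $h\circ N$ has gradient $(\nabla h)\circ N$, so it is $C^2$. It is constant in direction $u$ and agrees with $h$ to first order on $\Sigma$. We replace $h$ by it.

In either case, localization and scaling now give a compactly supported $h_0\in C^2(\mathbb R^s)$, a unit vector $v$, and a compact set $E_0$ without atoms, such that $\mu(E_0)>0$ and

$$h_0=\partial_uh_0=\partial_u^2h_0=0,\qquad\partial_vh_0\ge2\qquad\text{on }E_0.$$

*Step 2: perturbing the hypersurface.* Put $\gamma_k=2^{-k-2}\mu(E_0)$ and $\sigma_0=1$. Suppose that $h_{k-1}$ and its first two derivatives in direction $u$ vanish on a compact set $E_{k-1}\subset E_0$.

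Choose disjoint compact sets $K_1,\dots,K_J\subset E_{k-1}$, each of measure at most $k^{-3}$, which omit at most $\gamma_k$ of its measure. Choose smooth functions $0\le\chi_j\le1$ with disjoint supports within distance $1$ of $E_0$, such that $\chi_j=1$ near $K_j$.

Let $a:\mathbb R\to[-1,1]$ be smooth and 1-periodic, with support inside an open periodic set $O$ of density $\gamma_k$. Require that $a=1$ on some interval of length $2/M$ and $a=-1$ on another, for some $M\ge2$. Define

$$b(z)=\kappa\delta^2\sum_{j=1}^J\chi_j(z)\,a\big(M^j\langle z,u\rangle/\delta+\phi\big).$$

Uniformly in $\phi$, the $C^2$ norm of $b$ is at most $\kappa(M^{2J}\|a''\|_\infty+O(\delta))$. Also $h_{k-1}(z+tu)=o(t^2)$ uniformly on $E_{k-1}$. We can therefore choose first $\kappa>0$ and then $\delta>0$ so that

$$\|b\|_{C^2}\le2^{-k},\qquad\sigma_k:=\kappa\delta^2\le\sigma_{k-1}/8,\qquad2\delta\le1/k,$$

and so that, for $z\in K_j$ and $0\le t\le2\delta$,

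$$\chi_j(z+tu)=1,\qquad|h_{k-1}(z+tu)|\le\sigma_k/2.$$

Remove from each $K_j$ the points with $M^j\langle z,u\rangle/\delta+\phi\in O$. By Fubini's theorem, some $\phi\in[0,1]$ makes the total measure removed at most $\gamma_k$. Let $E_k$ be the remaining compact set and put $h_k=h_{k-1}+b$. Since $b$ vanishes near $E_k$, the induction continues.

The $h_k$ converge in $C^2$ to a compactly supported function $h_\infty$, with $\partial_vh_\infty\ge1/2$ near $E_0$. The set $E_\infty=\bigcap_kE_k$ has measure at least $\mu(E_0)/2$.

*Step 3: all sign patterns occur.* At stage $k$, choose points $z_j\in K_j$ and signs $\epsilon_j$. Any interval of values of $t$ of length $2\delta M^{-j}$ spans two periods of

$$t\mapsto a\big(M^j\langle z_j+tu,u\rangle/\delta+\phi\big).$$

It therefore contains an interval of length $2\delta M^{-j-1}$ on which this function equals $\epsilon_j$. Nesting these intervals inside $[0,2\delta]$ gives a rational $t\in[0,1/k]$ with $b(z_j+tu)=\epsilon_j\sigma_k$ for all $j$. Hence

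$$\epsilon_jh_\infty(z_j+tu)\ge\sigma_k/2-\sum_{i>k}\sigma_i>0.\tag{4.2}$$

*Step 4: the recourse function.* Put $H=\max\{h_\infty,0\}$ and $Q=H+\Lambda\sqrt{1+|\cdot|^2}$. For large $\Lambda$, this is a Lipschitz maximum of two convex $C^2$ functions. Let $H_t(z)=H'(z+tu;v)$. Suprema below are over rational $t\in[0,1/n]$.

Let $z_1,\dots,z_n$ be the sample, and let $\epsilon_i$ be independent uniform signs. With probability at least $1-1/n$, no two sample points lie in the same set $K_j$ of stage $n$. On this event, for large $n$, (4.2) gives one $t$ with the following property: for all $z_i\in E_\infty$, we have $H_t(z_i)\ge1/2$ if $\epsilon_i=1$, and $H_t(z_i)=0$ otherwise. Therefore

$$\mathbf E\sup_t\Big|\frac1n\sum_i\epsilon_i1_{E_\infty}(z_i)H_t(z_i)\Big|\ge\frac{\mu(E_\infty)}4-\frac1n.$$

By Jensen's inequality, deleting the indicator does not decrease the left side. Centering and comparing with an independent copy of the sample then bounds it by

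$$2\,\mathbf E\sup_t\Big|\int H_t\,d(\mu_n-\mu)\Big|+O(n^{-1/2}).$$

The integral is the directional derivative of $\zeta\mapsto\int H(z-\zeta)\,d(\mu_n-\mu)$ at $-tu$ in direction $-v$, and $-tu\in U$ for large $n$. The sampling error of the smooth summand of $Q$ tends to zero in mean, by Theorem 3.1 and bounded convergence. Hence $\liminf\mathbf Ed_n(Q)\ge\mu(E_\infty)/8$. Rescale $Q$ into $\mathcal Q$ and apply (3.1). □

Call $\mu$ *stratified* if it is a countable sum of measures, each having a density with respect to surface measure on a $C^2$ submanifold of some dimension $0,\dots,s$. Call $Q$ *polyhedral* if it is a maximum of finitely many affine functions.

**COROLLARY 4.3.** *For stratified $\mu$ the following are equivalent.*

(i) *Every $Q\in\mathcal Q$ is consistent.*

(ii) *$\mathbf Ed_n(Q)\to0$ uniformly over all polyhedral $Q\in\mathcal Q$.*

(iii) *The orthogonal projection of $\mu_c$ onto every hyperplane has a density.*

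*Proof.* Theorem 4.1 shows that (iii) implies (ii).

Every $Q\in\mathcal Q$ is an increasing limit of polyhedral $Q^k\in\mathcal Q$. Lipschitz constants are lower semicontinuous under pointwise convergence. By Lemma 2.1 and Fatou's lemma, $\mathbf Ed_n(Q)\le\liminf_k\mathbf Ed_n(Q^k)$. Thus (ii) implies (i).

If (iii) fails, some summand of $\mu$ of dimension $k\in\{1,\dots,s-1\}$ has an image under some $\pi_u$ that is not absolutely continuous.

If $k=s-1$, then $\pi_u$ is a local diffeomorphism of the submanifold wherever $u$ is not tangent. So the points of tangency have positive measure.

If $k\le s-2$, then after permuting coordinates a piece of positive measure lies in a $C^2$ hypersurface $z_s=\varphi(z_1,\dots,z_k)$. The $(s-1)$st coordinate direction is everywhere tangent to it.

In both cases $\mu_c$ charges a smooth silhouette, and (i) fails by Theorem 4.2. □

For example, (iii) fails when some components of the right-hand side have a joint density and the remaining ones, at least one, are deterministic. A quantitative form of (iii) gives the rate $n^{-1/2}$.

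**PROPOSITION 4.4.** *Let $s\ge2$ and let $\mu$ have bounded support. Suppose that its images under the maps $\pi_u$ have densities $\psi_u$ with $\sup_u\int\psi_u^{1+\beta}<\infty$ for some $\beta>0$. Then*

$$\omega_{Q_\mu}(\eta)\le K\eta^{\beta/(1+2\beta)}\qquad(0<\eta\le1,\ Q\in\mathcal Q),$$

*with $K$ independent of $Q$. Hence all conclusions of Theorem* 3.7 *hold with one constant $C$ for all $Q\in\mathcal Q$.*

*Proof.* The measure $\mu$ has no atoms. Take data as in (4.1), a unit vector $v$ and $\lambda>0$. Set

$$j(w)=Q(w+\lambda v)+Q(w-\lambda v)-2Q(w)\ge0.$$

The integral of $j$ along any line parallel to $v$ is at most $2\lambda^2$. So its integral over the unit neighborhood of the support of $\mu$ is at most $C_1\lambda^2$.

Let $w=z+tu$ with $0\le t\le r$, and write $p=p(z)$, $q=q(z)$. On the segment from $z$ to $z+ru$, the slopes of $Q$ lie between $\langle q,u\rangle$ and $\langle p,u\rangle$. Together with the subgradient inequalities at the endpoints, this gives

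$$\begin{aligned}Q(w+\lambda v)-Q(w)&\ge\lambda\langle p,v\rangle-(r-t)\langle p-q,u\rangle,\\ Q(w-\lambda v)-Q(w)&\ge-\lambda\langle q,v\rangle-t\langle p-q,u\rangle.\end{aligned}$$

Adding them yields

$$\lambda\langle p-q,v\rangle\le j(z+tu)+r\langle p-q,u\rangle.\tag{4.3}$$

For $T>0$, the set where $\psi_u(\pi_uz)>T$ has $\mu$-measure at most $C_2T^{-\beta}$. Restrict $\mu$ to its complement, and let $t$ be uniform on $[0,r]$. By Fubini's theorem along lines parallel to $u$, the resulting measure of $z+tu$ has Lebesgue density at most $T/r$. Integrating (4.3) gives

$$\Big\langle\int(p-q)\,d\mu,\,v\Big\rangle\le2C_2T^{-\beta}+C_1T\frac\lambda r+\eta\frac r\lambda.$$

Take $\lambda=r\sqrt{\eta/T}$ and $T=\eta^{-1/(1+2\beta)}$. □

*Example 4.5.* Let $\mu$ have a bounded density on the boundary $\Gamma$ of a convex body, where $\Gamma$ is $C^2$ with positive curvature and unit normal $\nu$. Each line meets $\Gamma$ at most twice, so $\int\psi_u^{1+\beta}$ is bounded by a multiple of $\int_\Gamma|\langle\nu,u\rangle|^{-\beta}$. The Gauss map is a diffeomorphism, so this is bounded uniformly in $u$ for $\beta<1$. Proposition 4.4 therefore covers the sphere of Example 1.1.

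*Remark 4.6.* For the distributions of Proposition 4.4, our estimates can be inserted into [10, Theorem 2.4] under the hypotheses of that theorem. The resulting bounds for solution sets retain its Lipschitz modulus and the Lipschitz constant of $Q$, but not the factor $\ell$.

In general, the sampling error in the subgradient distance cannot be bounded independently of the recourse matrix. Let $\mu$ be compactly supported and stratified, and let it violate (iii). Take polyhedral functions $\max_i(\langle p_i,t\rangle+b_i)$ for which (ii) fails. After subtracting constants and deleting pieces that are inactive on $\operatorname{supp}\mu-U$, the $b_i$ are uniformly bounded. The functions $\max_i(\langle p_i,t\rangle+b_i\tau)$ are then support functions of uniformly bounded polytopes. With the deterministic entry $\tau=1$, they are linear complete recourse functions of the form considered in [10], and their sampling errors do not converge uniformly.

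*Remark 4.7.* For general convex $Q$ and measures that are not stratified, Theorem 4.1 gives a sufficient condition and Theorem 4.2 a necessary one. We do not know whether the condition of Theorem 4.1 is necessary in that generality.
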